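# On Negative Gains and the Optimal Batch Training Time of the $Q^{-1/2}$ Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far the choice of scalar gains can accelerate the $Q^{-1/2}$ network of Chatterjee and Roychowdhury in its batch form $W\leftarrow W+\eta(I-WQW)$. The gains are fixed in advance and must work for every $Q$ with spectrum in $[1/\kappa,1]$. At fixed small accuracy, decreasing positive gains, as assumed in the original analysis, need order $\sqrt\kappa$ updates. We construct gains of both signs that, starting from zero weights, reach relative error $\varepsilon$ in $O(\log(\kappa/\varepsilon)\log(1/\varepsilon))$ updates in every dimension. For fixed $\varepsilon\le1/4$ this order is optimal among all real gains. After the first update, the weights remain positive definite and polynomially bounded, and the remaining gains have total absolute value at most $\varepsilon/\kappa$. In contrast, if the gains after the first are nonnegative, their total must be at least of order $\sqrt\kappa$. Thus, when the gains after the first are bounded, negative values give an exponential acceleration. The construction obtains a fractional power of $Q$ from the generating function of a branching process and then adjusts the exponent. No acceleration is claimed for updates made with a single sample.**

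***Index Terms*—Feature extraction networks, gain sequences, lower bounds, matrix square root, negative step sizes.**

## I. Introduction

We study the number of weight updates needed to train the first layer of the feature extraction networks of Chatterjee and Roychowdhury [1]. Their networks for Gaussian features, linear discriminant analysis (LDA), and Bhattacharyya distance features all use the rule

$$W(k+1)=W(k)+\eta(k)\big(I-W(k)\mathbf x(k)\mathbf x(k)^TW(k)\big).\tag{1}$$

Its target is $Q^{-1/2}$, where $Q$ is the correlation matrix of the inputs. The gains in [1] are positive and decreasing, and their sum is required to diverge so that the weights can travel far enough. The speed of training is raised there as a closing question.

If the corrections in (1) are averaged over a training set before they are applied, we obtain the *batch form*

$$W(k+1)=W(k)+\eta(k)\big(I-W(k)QW(k)\big),\tag{2}$$

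where $Q$ is now the sample correlation matrix. Recursion (2) is also the Euler discretization of the Riccati equation on which the analysis in [1] rests. Its only free parameters are the initial weights and one scalar per update. We ask how much can be achieved with these parameters.

### A. Gain Sequences and Bounds Obtained in this Study

Let the spectrum of $Q$ lie in $[1/\kappa,1]$. The table gives the least number of updates with which predetermined gains reach relative error $1/4$ for all such $Q$, starting from $W(0)=0$.

| Permitted gains | Number of updates |
|---|---|
| $\eta(0)\ge\eta(1)\ge\cdots\ge0$ | $\Theta(\sqrt\kappa)$ |
| $\eta(0)$ arbitrary, later gains in $[0,1]$ | $\Theta(\sqrt\kappa)$ |
| $\eta(0)$ arbitrary, later gains in $[-1,1]$ | $\Theta(\log\kappa)$ |
| arbitrary real gains | $\Theta(\log\kappa)$ |

*The Construction:* Theorem 1 gives the logarithmic upper bound. The first update makes the weights large. Small positive gains then produce a power $Q^{-1-\beta}$ with $\beta$ close to zero. Pairs of gains of opposite signs multiply this matrix by $Q$ and square the result repeatedly. The weights come close to $Q^{-1/2}$ only at the last update.

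*The Lower Bounds:* Theorem 2 shows that order $\log\kappa$ cannot be improved. Theorem 3 shows that nonnegative gains must have a total of order $\sqrt\kappa$, even if the first gain is not counted and $W(0)$ is an arbitrary multiple of the identity. A large start alone therefore does not explain the acceleration.

### B. State-of-the-Art Acceleration Methods

*Gain Selection for Adaptive LDA:* Several authors have accelerated (1) by computing gains or search directions from a running covariance estimate [2], [3]. We know of no bound in that literature that is logarithmic in $\kappa$.

*Matrix Square Root Iterations:* A change of variables turns (2) into Visser's iteration [4, Ch. 6]. A constant gain needs $O(\sqrt\kappa\log(1/\varepsilon))$ updates. Chebyshev gains [5] reduce $\sqrt\kappa$ to $\kappa^{1/4}$ for the linearization at the solution, and this order is optimal for the linearization. We know of no earlier gains for (2) that go below it. Gradient descent on a quartic objective also has guarantees that are polynomial in the condition number [6]. Logarithmic or faster rates are known for other update rules, such as the Newton–Schulz and composite rational iterations [4], [7], [8]. These use higher matrix products or inverses. Our result attains the logarithmic order without altering the rule.

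*Step-Size Schedules:* Altschuler and Parrilo [9] showed that step sizes alone accelerate gradient descent on smooth strongly convex functions by a power of the condition number. For smooth convex functions, Ma and Chen [10] proved a lower bound for nonnegative steps and asked about signed steps. Jeong and Hong [11] showed that the silver rate of Altschuler and Parrilo is sharp. These lower bounds concern entire function classes, whereas (2) is gradient descent on one family of cubic objectives. Shugart and Altschuler [12] used paired positive and negative steps to make gradient-descent-ascent converge on min-max problems. Their extraction of a second-order effect from such a pair is the closest precedent for our Lemma 3.

*Borrowed Tools:* Lemma 1 is a version, uniform in a parameter, of the near-constancy of the Karlin–McGregor function [13]–[15]. Its Fourier argument is the classical one. The case $h=1$ of Lemma 2 is a rescaled Newton–Schulz inversion [4]. Cancellation with a small parameter, used in Lemma 4, is a standard way to compute with few registers [16]. The cross-ratio inequality in Lemma 5 is standard in one-dimensional dynamics [17, Ch. IV].

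Section II fixes the model. Section III constructs the gains, and Section IV proves the lower bounds. Section V applies the construction to feature extraction, and Section VI states what remains open. Two longer proofs appear in the Appendix.

## II. The Batch Recursion and the Error Criterion

Let $\mathcal Q_\kappa$ be the set of symmetric matrices, of any dimension, with spectrum in $[1/\kappa,1]$. Any other known spectral interval reduces to this one by scaling. A *schedule* is a finite list of real gains. It may depend on $\kappa$ and on the desired accuracy, but not on $Q$ or on the dimension.

Matrix norms are spectral norms unless marked otherwise, and constants in $O(\cdot)$ are absolute. We measure the error by

$$e(W)=\|WQ^{1/2}-I\|.\tag{3}$$

For $Z=Q^{1/2}WQ^{1/2}$, recursion (2) becomes

$$Z(k+1)=Z(k)+\eta(k)\big(Q-Z(k)^2\big),\tag{4}$$

and

$$e(W)=\|Q^{-1/2}Z-I\|.\tag{5}$$

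Recursion (4) is gradient descent on $\frac13\operatorname{tr}Z^3-\operatorname{tr}QZ$, which is convex on the positive definite cone. The variable $Z$ is used only in the analysis.

## III. A Schedule of Logarithmic Length

The construction has a large parameter $c$. In Lemmas 2 and 3 we assume $\|Q\|\le1$. A *step* there means an update (4) followed by the addition of an arbitrary symmetric perturbation of norm at most $c^{-2}$. The perturbation need not commute with $Q$.

### A. Producing a Fractional Power

For $0<h\le1$, put

$$P(x)=(1-h)x+hx^2,\qquad \rho=1+h,$$

and let $P^N$ denote the $N$th iterate of $P$. These iterates follow a power law, up to an oscillation that is exponentially small in $1/h$.

*Lemma 1:* Let $0<h\le1/2$ and $\alpha=-\ln(1-h)/\ln\rho$. Then $h\le\alpha-1\le2h$. There is a number $B=B(h)$, lying between two positive absolute constants, such that

$$P^N(1-y)=B\,(\rho^Ny)^{-\alpha}\Big[1+O\Big(e^{-4/h}+y+\frac1{\rho^Ny}\Big)\Big]\tag{6}$$

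whenever $0<y\le1/5$ and $\rho^Ny$ exceeds an absolute constant.

*Proof:* See the Appendix. □

When $Z$ is large, recursion (4) can iterate $P$ directly.

*Lemma 2:* Let $0<h\le1$, $c\ge3$, $N+1\le c$, and $b_k=c\rho^{N-k}$. Let $Z_0$ be symmetric with $\|Z_0-b_0Y\|\le c^{-2}$, where $0\preceq Y\preceq I$. Let $Z_1,\dots,Z_N$ result from steps with the gains $\eta_k=h/(\rho b_k)$, $0\le k<N$. Define

$$\widetilde Z_k=b_k\big[I-P^k(I-Y)\big].$$

Then $\sum_k\eta_k\le1/c$, the matrices $\widetilde Z_k$ decrease in the semidefinite order, and $\|Z_k-\widetilde Z_k\|\le3/c$ for $0\le k\le N$.

*Proof:* The gains form a geometric progression with sum at most $1/(\rho c)$. The function $1-P(1-y)=\rho y-hy^2$ maps $[0,1]$ into itself. Hence

$$\widetilde Z_{k+1}=\widetilde Z_k-\eta_k\widetilde Z_k^2,\qquad 0\preceq\eta_k\widetilde Z_k\preceq I.$$

In particular, $A_k=I-2\eta_k\widetilde Z_k$ has norm at most one. Apart from the perturbation, $E_k=Z_k-\widetilde Z_k$ satisfies

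$$E_{k+1}=\tfrac12(A_kE_k+E_kA_k)+\eta_k(Q-E_k^2).$$

Thus $\|E_{k+1}\|\le\|E_k\|+2\eta_k+c^{-2}$ as long as $\|E_k\|\le1$. Induction gives $\|E_k\|\le2/c+(N+1)c^{-2}\le3/c$. □

### B. Computing with Gains of Both Signs

We next regard a state $Z=cI+R$ as storing the matrix $R$. The following lemma shows that a short schedule can apply a prescribed quadratic operation to $R$. All negative gains of the construction occur here.

*Lemma 3:* There is an absolute constant $C_1$ with the following property. Let $M\ge2$, and let $c=(7/2)^J\ge M^{C_1}$ with $J$ even. Suppose that

$$a_0a_2>0,\qquad |a_1|\le M,\qquad 1/M\le|a_0|,|a_2|\le M.\tag{7}$$

Then there are $2J+10$ gains, depending only on $c,a_0,a_1,a_2$, whose steps carry every state $cI+R$ with $R$ symmetric and $\|R\|\le M$ to

$$cI+a_0Q+a_1R+a_2R^2+E,\qquad\|E\|\le M^{C_1}/c.\tag{8}$$

Each gain has absolute value at most $M^{C_1}/c$. Every state along the way is positive definite and has norm at most $c^2$.

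*Proof:* See the Appendix. □

Call a scalar map $r\mapsto a_0\lambda+a_1r+a_2r^2$ *admissible* if $a_0a_2>0$. Here $\lambda$ stands for an eigenvalue of $Q$. For $\beta=2^{-m}$, admissible maps can carry out the chain

$$\lambda^{-1-\beta}\to\lambda^{-\beta}\to\lambda^{-2\beta}\to\cdots\to\lambda^{-1/2}\to\lambda^{1/2}.$$

*Lemma 4:* Let $\kappa\ge4$, $0<\varepsilon\le1/4$, $m\ge2$, and $\beta=2^{-m}$. There is a list of $m+5$ admissible maps, with coefficients depending only on $\kappa,\varepsilon,m$, such that the following hold for every $\lambda\in[1/\kappa,1]$ and every input

$$r=-\kappa^{-\beta}\lambda^{-1-\beta}(1+\xi),\qquad|\xi|\le\varepsilon\beta/4.\tag{9}$$

1) The composition sends $r$ to $-\sqrt\lambda\,(1+\xi')$ with $|\xi'|\le\varepsilon/2$.

2) All coefficients, the reciprocals of the coefficients $a_0$ and $a_2$, and all intermediate values have absolute value at most $(3^m\kappa/\varepsilon)^{O(1)}$.

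3) All but six of the maps have $a_1=0$ and $a_2=1$, and receive an argument of absolute value at most $1.2$.

*Proof:* Put $\theta=\theta_0\varepsilon3^{-m}\kappa^{-3}$, where $\theta_0>0$ is a small absolute constant. For $\sigma\ne0$, the following three maps are admissible:

$$\begin{aligned}
\phi_1(r)&=\lambda+\theta r+\theta^2r^2,\\
\phi_2(r)&=\theta^{-2}\lambda+r^2,\\
\phi_3(r)&=\frac{\sigma}{2\theta}\big(-\theta^{-2}\lambda+r-\theta^4r^2\big).
\end{aligned}$$

Suppose $\theta|r|\le1$, and write $x=\phi_1(r)$. Then $|x|\le3$ and $x^2=\lambda^2+2\theta\lambda r+O(\theta^2r^2)$. Therefore

$$\phi_3(\phi_2(x))=\frac\sigma{2\theta}\Big[x^2-(\lambda+\theta^2x^2)^2\Big]=\sigma\lambda r+O\big(|\sigma|\theta(1+r^2)\big).\tag{10}$$

The input (9) has $|r|\le2\kappa$. Apply the three maps with $\sigma=-1$. The result is $t_0+O(\theta\kappa^2)$, where $t_0=(\kappa\lambda)^{-\beta}(1+\xi)$.

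Next apply $r\mapsto\theta\lambda+r^2$ a total of $m-1$ times. The numbers $t_j=t_0^{2^j}$, $0\le j\le m-1$, lie in $(0,e^{\varepsilon/8}]\subset(0,1.04]$. A deviation $\Delta\le0.1$ from $t_j$ becomes a deviation at most $3\Delta+\theta$ from $t_{j+1}$. For small $\theta_0$, induction shows that all deviations are $O(3^m\theta\kappa^2)$ and at most $0.1$. This proves 3).

Finally apply the three maps with $\sigma=-\sqrt\kappa$. Since $\beta2^{m-1}=1/2$, the output is

$$-\sqrt\lambda\,(1+\xi)^{2^{m-1}}+O(3^m\theta\kappa^{5/2}).$$

The power of $1+\xi$ differs from one by at most $e^{\varepsilon/8}-1\le\varepsilon/4$. The remainder divided by $\sqrt\lambda$ is $O(\theta_0\varepsilon)$, which is at most $\varepsilon/4$ for small $\theta_0$. This proves 1). Statement 2) follows from the displayed formulas and the choice of $\theta$. □

### C. The Complete Schedule

*Theorem 1:* There is an absolute constant $C$ with the following property. Let $\kappa\ge4$, $0<\varepsilon\le1/4$, and $\Gamma=\kappa/\varepsilon$. There is a schedule of length

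$$n\le C\ln(\kappa/\varepsilon)\ln(1/\varepsilon)$$

that satisfies

$$0<\eta(0)\le\Gamma^C,\qquad\sum_{k=1}^{n-1}|\eta(k)|\le\varepsilon/\kappa,\tag{11}$$

and for which recursion (2), started at $W(0)=0$, gives $e(W(n))\le\varepsilon$ for every $Q\in\mathcal Q_\kappa$. For $1\le k\le n$, the matrix $W(k)$ is positive definite and has norm at most $\Gamma^C$. These conclusions remain valid if an arbitrary symmetric matrix of norm at most $\Gamma^{-C}$ is added to $W$ after each update.

*Proof:* We choose the parameters first and then follow the state through the three parts of the schedule.

*Parameters.* Let $m\ge2$ be the least integer with $2^m\ge C_2\ln(1/\varepsilon)$, and put $\beta=2^{-m}$. By Lemma 1 and continuity, some $h\in[\beta/2,\beta]$ has $\alpha=1+\beta$. Moreover,

$$e^{-4/h}\le\beta e^{-3/\beta}\le\beta\varepsilon^{3C_2}.$$

Fix the absolute constant $C_2$ so that the term $O(e^{-4/h})$ in (6) is at most $\varepsilon\beta/8$. Then $1/h=O(\ln(1/\varepsilon))$ and $3^m\le\Gamma^{O(1)}$.

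Fix $M=\Gamma^{C_3}$ exceeding by at least one all the quantities in Lemma 4, statement 2). Let $c=(7/2)^J$, where $J$ is the least even integer for which $c\ge\Gamma^{C_4}$. The absolute constant $C_4$ is chosen last, and each inequality below that requires $c$ to be large holds when $C_4$ is large enough.

We allow perturbations of $W$ of norm at most $c^{-2}$. They induce perturbations of $Z$ of at most the same norm.

*The opening.* Set

$$U=(Bc\kappa^\beta)^{1/(1+\beta)},$$

so that $\sqrt{Bc}\le U\le Bc\kappa$. Let $N$ be the least positive integer for which $\delta=U\rho^{-N}\le1/c$. Then $N=O(h^{-1}\ln c)$, and in particular $N+1\le c$.

Take $\eta(0)=cU$. Up to the perturbation, $Z(1)=cUQ=c\rho^N\delta Q$. Apply the $N$ gains of Lemma 2 with $Y=\delta Q$. The resulting state is $cI+R_0$, where

$$\|R_0-r_0(Q)\|\le3/c,\qquad r_0(\lambda)=-cP^N(1-\delta\lambda).$$

By (6), uniformly for $\lambda\in[1/\kappa,1]$,

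$$r_0(\lambda)=-\kappa^{-\beta}\lambda^{-1-\beta}(1+\xi(\lambda)),\qquad|\xi(\lambda)|\le\frac{\varepsilon\beta}8+O\Big(\frac\kappa{\sqrt c}\Big)\le\frac{\varepsilon\beta}4.$$

Thus (9) holds. The comparison matrices of Lemma 2 lie between $(c-2\kappa)I$ and $cUI$. All states of the opening are therefore positive definite and have norm at most $cU+1$.

*The computation.* Implement the $m+5$ maps of Lemma 4 by Lemma 3. Let $r_j(\lambda)$ be the exact scalar value after $j$ maps, and let $cI+R_j$ be the actual state at that time. Put $\Delta_j=\|R_j-r_j(Q)\|$. As long as $\Delta_j\le0.1$, we have $\|R_j\|\le M$, and (8) gives

$$\Delta_{j+1}\le\Big(|a_1|+|a_2|\big(\|R_j\|+\|r_j(Q)\|\big)\Big)\Delta_j+M^{C_1}/c.$$

The factor multiplying $\Delta_j$ is at most $3M^2$ for six of the maps and at most $3$ for the others. By induction,

$$\Delta_j\le(m+8)\,3^m(3M^2)^6M^{C_1}/c\qquad(0\le j\le m+5).\tag{12}$$

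The numerator is at most a power of $\Gamma$ whose exponent does not depend on $C_4$. We can therefore make the right side at most $\varepsilon/(4\sqrt\kappa)$, which also closes the induction.

*The last update.* Write $R=R_{m+5}$ and use the gain $1/c$. Up to the perturbation,

$$Z(n)=-R+(Q-R^2)/c.$$

Hence

$$\|Z(n)+r_{m+5}(Q)\|\le\frac{\varepsilon}{4\sqrt\kappa}+\frac{M^2+2}{c}\le\frac\varepsilon{2\sqrt\kappa}.$$

Lemma 4 and (5) now give $e(W(n))\le\varepsilon$. The symmetric matrix $Q^{1/4}W(n)Q^{1/4}$ is similar to $W(n)Q^{1/2}$, so its eigenvalues are within $\varepsilon$ of one. Thus $W(n)$ is also positive definite.

*Counting.* The length is

$$n=2+N+(m+5)(2J+10)=O(\ln\Gamma\,\ln(1/\varepsilon)).$$

The gains after the first have total absolute value at most

$$\big[2+(m+5)(2J+10)M^{C_1}\big]/c\le1/\Gamma,$$

because $J=O(\ln c)$. Finally, $c$, $\eta(0)$, and $\|W(k)\|\le\kappa\|Z(k)\|$ are at most fixed powers of $\Gamma$. A sufficiently large $C$ gives all the assertions. □

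The networks of [1] start from random weights. A short prefix handles all small symmetric starts, whether or not they commute with $Q$.

*Corollary 1:* Let $\kappa\ge4$ and $0<\varepsilon\le1/4$. One schedule of length $O(\ln(\kappa/\varepsilon)\ln(1/\varepsilon))$ makes (2) reach error at most $\varepsilon$ for every $Q\in\mathcal Q_\kappa$ and every symmetric $W(0)$ with $\|W(0)\|\le1/2$. All but two of its gains have absolute value at most one.

*Proof:* Let $c'$ be a large fixed power of $\Gamma$. Let $N'$ be the least integer with $2^{N'}\ge8\kappa\ln c'$, and put $b_0=c'2^{N'}$. The gain $b_0/2$ gives $(b_0/4)I\preceq W(1)\preceq b_0I$. Thus $Z(1)=b_0Y$, where the spectrum of $Y$ lies in $[1/(4\kappa),1]$.

Lemma 2, with $h=1$ and $P(x)=x^2$, leads to a state $c'I+R$ with

$$\|R\|\le c'\exp\big(-2^{N'}/(4\kappa)\big)+3/c'\le4/c'.$$

One update with gain $1/c'$ then gives $\|Z\|\le6/c'$, and so $\|W\|\le6\kappa/c'$.

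Now run the schedule of Theorem 1. Its first update produces $\eta(0)I$ plus the matrix $W-\eta(0)WQW$. This matrix is a permitted perturbation when the power defining $c'$ is large enough. The prefix has $N'+2=O(\ln\Gamma)$ updates. □

*Further Remarks on the Schedule:* For a scalar $Q=s^2$, the derivative of an $n$-update map at the solution $1/s$ is $\prod_k(1-2\eta(k)s)$. This polynomial equals one at $s=0$. By Chebyshev's extremal theorem, it can be bounded by $1/2$ in absolute value on $[\kappa^{-1/2},1]$ only if $n=\Omega(\kappa^{1/4})$. A schedule of logarithmic length therefore cannot work by halving all small errors near the solution. Indeed, the proof above never uses the fact that $Q^{-1/2}$ is an equilibrium of (2).

## IV. Lower Bounds

A schedule for $\mathcal Q_\kappa$ must in particular work in dimension one. We use only the following consequence of that requirement.

*Assumption (A):* The number $w_0$ and the real gains $\eta(0),\dots,\eta(n-1)$ do not depend on $\lambda$, and the recursion $w_{k+1}=w_k+\eta(k)(1-\lambda w_k^2)$ satisfies

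$$|\sqrt\lambda\,w_n(\lambda)-1|\le1/4\qquad\text{for all }\lambda\in[1/\kappa,1].$$

The bounds below hold in any fixed dimension as well, by taking $Q=\lambda I$ and $W(0)=w_0I$.

### A. Arbitrary Real Gains

*Theorem 2:* If $\kappa\ge4$ and (A) holds, then $n\ge\log_4(\kappa/80)$.

*Proof:* The function $w_n$ is a polynomial in $\lambda$ of degree less than $2^n$, bounded by $\frac54\sqrt\kappa$ on $[1/\kappa,1]$. Markov's inequality states that a polynomial $q$ of degree $D$ satisfies $\max|q'|\le(2D^2/\ell)\max|q|$ on an interval of length $\ell$. Here $\ell\ge3/4$, so $|w_n'|\le\frac{10}3\,4^n\sqrt\kappa$.

On the other hand,

$$w_n(1/\kappa)-w_n(4/\kappa)\ge\big(\tfrac34-\tfrac58\big)\sqrt\kappa.$$

Hence $|w_n'|\ge\kappa^{3/2}/24$ at some point, and $4^n\ge\kappa/80$. □

### B. Nonnegative Gains

With a small start and every gain counted, the inequality $w_n\le w_0+\sum_k\eta(k)$ already bounds the total gain from below. It gives nothing after a large first update, when tiny gains can have strongly nonlinear effects, as in Lemma 2. We show that nonnegative gains of small total can only approximate a composition of quadratics, and that no such composition resembles a square root on a long interval.

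*Lemma 5:* No finite composition $F$ of real polynomials of degree at most two satisfies $|F(t)-\sqrt t|\le\sqrt t/2$ for all $t\in[1,432^2]$.

*Proof:* Suppose that $F$ does. Then $F(1)\le3/2$ and $F(432^2)\ge216$, so no factor is constant. Let $t_4$ be the first point of the interval at which $F=216$. Let $t_1$ be the last earlier point at which $F=3/2$. Then $3/2<F<216$ on $(t_1,t_4)$.

Every partial composition is strictly monotone on $[t_1,t_4]$. To see this, consider the first factor at which monotonicity fails. It is a quadratic whose vertex lies inside the current image interval. An endpoint of that interval nearest to the vertex has its mirror image in the interval. Consequently $F$ takes one of the values $F(t_1)$, $F(t_4)$ at a second point of $[t_1,t_4]$, which is impossible.

For four numbers in strictly monotone order, define

$$\chi(x_1,x_2,x_3,x_4)=\frac{(x_3-x_2)(x_4-x_1)}{(x_2-x_1)(x_4-x_3)}>0.$$

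Nonconstant affine maps preserve $\chi$. If the four numbers are nonnegative, squaring them multiplies $\chi$ by

$$\frac{(x_2+x_3)(x_1+x_4)}{(x_1+x_2)(x_3+x_4)}=1+\frac{(x_3-x_1)(x_4-x_2)}{(x_1+x_2)(x_3+x_4)}\ge1.$$

A quadratic that is monotone on an interval is such a squaring between two affine maps. Therefore $F$ does not decrease $\chi$ on $[t_1,t_4]$.

Choose $t_2,t_3\in(t_1,t_4)$ with $F(t_2)=3$ and $F(t_3)=108$. The assumed approximation gives $t_2\le36$ and $t_3\ge72^2$. Hence

$$\chi(t_1,t_2,t_3,t_4)\ge t_3/t_2-1\ge143.$$

However, $\chi(3/2,3,108,216)<140$. This is a contradiction. □

*Theorem 3:* Let $\kappa\ge432^2$, let (A) hold, and suppose $\eta(k)\ge0$ for $1\le k<n$. Then, for arbitrary real $w_0$ and $\eta(0)$,

$$\sum_{k=1}^{n-1}\eta(k)>\frac{\sqrt\kappa}{3024}.\tag{13}$$

In particular, $n\ge\sqrt\kappa/(3024H)$ if $\eta(k)\le H$ for all $k\ge1$. If the whole schedule is nonincreasing, this last bound holds with $H=20$.

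*Proof:* Put $s=\sqrt\lambda$ and $z_k=\lambda w_k$. From (4),

$$z_{k+1}+s=(z_k+s)\big(1+\eta(k)(s-z_k)\big).$$

If $z_k\le-s$ for some $k\ge1$, the same inequality holds at all later times. This contradicts $z_n\ge3s/4$. Both factors on the right are therefore positive, and

$$z_k>-s,\qquad\eta(k)z_k<1+\eta(k)s\qquad(1\le k<n).\tag{14}$$

It follows that $|1-2\eta(k)z_k|\le1+2\eta(k)s$.

Let $T$ be the sum in (13), and suppose $T\le\sqrt\kappa/3024$. Restrict $s$ to $[\kappa^{-1/2},432\kappa^{-1/2}]$, so that $Ts\le1/7$. Define

$$y_1=z_1=(w_0+\eta(0))\lambda-\eta(0)w_0^2\lambda^2,\qquad y_{k+1}=y_k-\eta(k)y_k^2.$$

Then $y_n(\lambda)$ is a composition of polynomials of degree at most two. The difference $d_k=z_k-y_k$ satisfies $d_1=0$ and

$$d_{k+1}=\big(1-2\eta(k)z_k+\eta(k)d_k\big)d_k+\eta(k)s^2.$$

As long as $|d_k|\le s$, we have $|d_{k+1}|\le(1+3\eta(k)s)|d_k|+\eta(k)s^2$. Induction gives

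$$|d_k|\le Ts^2e^{3Ts}\le\tfrac17e^{3/7}s<s/4\qquad(1\le k\le n).$$

Thus $|y_n-s|\le s/2$, and $F(t)=\sqrt\kappa\,y_n(t/\kappa)$ contradicts Lemma 5. This proves (13).

Finally, let the schedule be nonincreasing, and suppose $\eta(1)>20$. Then $\eta(0)>20$, and the argument for (14) applies to $k=0$ too. Hence $|z_0|,|z_1|\le2$ for all $\lambda\in[1/\kappa,1]$. With $g(\lambda)=\lambda-w_0^2\lambda^2$, we obtain $\eta(0)|g(\lambda)|=|z_1-z_0|\le4$. Since $4g(1/2)-g(1)=1$, this forces $\eta(0)\le20$, a contradiction. □

The order $\sqrt\kappa$ is attained by $W(0)=0$ and $\eta(k)=1/2$. For each eigenvalue, $u_k=sw_k$ stays in $[0,1]$ and satisfies

$$1-u_{k+1}=(1-u_k)\big(1-s(1+u_k)/2\big).$$

Hence $e(W(n))\le\exp(-n/(2\sqrt\kappa))$. Together with Theorems 1–3, this proves the table in Section I.

## V. Networks for Feature Extraction

### A. Gaussian, LDA, and Bhattacharyya Features

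Suppose the first layer has been trained by Theorem 1 on a covariance matrix $Q\in\mathcal Q_\kappa$. The singular values of $A=WQ^{1/2}$ then lie in $[1-\varepsilon,1+\varepsilon]$.

*Gaussian Features:* For a class with mean $\mathbf m$ and covariance $Q$, and for every pattern $\mathbf x\ne\mathbf m$,

$$(1-\varepsilon)^2\le\frac{\|W(\mathbf x-\mathbf m)\|^2}{(\mathbf x-\mathbf m)^TQ^{-1}(\mathbf x-\mathbf m)}\le(1+\varepsilon)^2.$$

*LDA and Bhattacharyya Features:* Let $(Q,S)$ be the within-class and mixture scatter matrices, or the covariance matrices of two classes. The second layer receives inputs with covariance

$$WSW=A\,(Q^{-1/2}SQ^{-1/2})\,A^T.$$

By the Courant–Fischer principle, its ordered eigenvalues are within factors $(1\pm\varepsilon)^2$ of those of $Q^{-1}S$. Let $V$ be an orthogonal eigenvector matrix of $WSW$, and put $\Phi=WV$. Then $\Phi^TS\Phi$ is diagonal, and

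$$\|\Phi^TQ\Phi-I\|=\|AA^T-I\|\le2\varepsilon+\varepsilon^2.$$

Our update count concerns the first layer only. It does not include the training of $V$.

### B. Training from a Stream

The tolerance in Theorem 1 allows each update to use a fresh batch, so that a stored training set is unnecessary.

*Corollary 2:* Let the inputs be independent and identically distributed, with correlation matrix $Q\in\mathcal Q_\kappa$ and $E\|\mathbf x\|^4<\infty$. Let $0<\gamma<1$. Run the schedule of Theorem 1 from $W(0)=0$, averaging the correction in (1) over

$$\nu\ge n\,\Gamma^{8C}E\|\mathbf x\|^4/\gamma$$

new samples at each update. Then $e(W(n))\le\varepsilon$ with probability at least $1-\gamma$.

*Proof:* The correlation matrix $Q_k$ of batch $k$ satisfies $E\|Q_k-Q\|_F^2\le E\|\mathbf x\|^4/\nu$. With probability at least $1-\gamma$, all $n$ batches have $\|Q_k-Q\|\le\Gamma^{-4C}$. On this event, induction on $k$ shows that $\|W(k)\|\le\Gamma^C$ and that the perturbation $\eta(k)W(k)(Q-Q_k)W(k)$ has norm at most $\Gamma^{-C}$. Theorem 1 applies. □

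This corollary reduces the number of weight changes. It does not reduce the number of samples.

## VI. Concluding Remarks

For the batch form of the $Q^{-1/2}$ network, the best possible number of updates at any fixed accuracy $\varepsilon\le1/4$ is of order $\log\kappa$. Restricting the gains to be positive and decreasing raises this to order $\sqrt\kappa$. The need for a large total gain after the first update is likewise a consequence of positivity, as (11) and (13) show.

The schedule is an existence result, and we report no numerical experiments. Its constants are large, its length is fixed in advance, and its intermediate weights can be a high power of $\kappa/\varepsilon$. The later gains are small in absolute value, but their products with the weights need not be small.

Three questions remain open. First, Theorem 3 bounds the number of nonnegative gains only in terms of their maximum, so it does not exclude short nonmonotone schedules with very large positive gains. Second, we have not determined the optimal dependence on $\varepsilon$. Third, we do not know whether signed gains can accelerate the single-sample rule (1).

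## Appendix

*Proof of Lemma 1:* We have $\alpha-1=-\ln(1-h^2)/\ln(1+h)$. The numerator lies in $[h^2,h^2/(1-h^2)]$ and the denominator in $[h/(1+h),h]$. Hence $h\le\alpha-1\le h/(1-h)\le2h$, and $1<\alpha\le2$.

*The fixed point $1$.* Consider the Galton–Watson process with offspring generating function $P$. The offspring mean is $\rho$ and the variance is $h(1-h)$. By the standard $L^2$ limit theorem [18, Ch. I], the size of generation $N$, divided by $\rho^N$, converges to a random variable $X\ge0$ with

$$EX=1,\qquad\operatorname{Var}X=\frac{h(1-h)}{\rho^2-\rho}<1.$$

Its Laplace transform $f(u)=Ee^{-uX}$ is analytic for $\operatorname{Re}u>0$ and satisfies $f(\rho u)=P(f(u))$. In that half-plane, $|f(u)|\le f(\operatorname{Re}u)<1$. Since $EX^2<2$,

$$1-u\le f(u)\le1-u+u^2\qquad(u\ge0).\tag{15}$$

*The fixed point $0$.* For complex $|x|<1$, induction gives $|P^k(x)|\le|x|\big(1-h(1-|x|)\big)^k$. Therefore

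$$S(x)=x\prod_{k\ge0}\Big(1+\frac{hP^k(x)}{1-h}\Big)$$

is analytic in the unit disk. It satisfies $S(P(x))=(1-h)S(x)$ and

$$|S(x)|\le|x|\exp\Big(\frac{2|x|}{1-|x|}\Big),\qquad S(x)\ge x\ \text{ for }0\le x<1.\tag{16}$$

*The periodic factor.* The function $K(u)=u^\alpha S(f(u))$ is analytic for $\operatorname{Re}u>0$. Because $\rho^\alpha(1-h)=1$, it satisfies $K(\rho u)=K(u)$.

Suppose $1/4\le|u|\le3/8$ and $|\arg u|\le\pi/4$. Then $\operatorname{Re}u\ge1/6$, and (15) gives $|f(u)|\le31/36$. By (16), $|K(u)|$ is at most an absolute constant. For real $u$ in this range we also have $K(u)\ge(1/4)^2(5/8)$. Since $\rho\le3/2$, periodicity extends the upper bound to the whole sector $|\arg u|\le\pi/4$, and the lower bound to all $u>0$.

Thus $t\mapsto K(e^t)$ has period $\ln\rho\le h$, and it is analytic and uniformly bounded on $|\operatorname{Im}t|\le\pi/4$. Shifting the integration contour to an edge of this strip bounds its $j$th Fourier coefficient by $O(\exp(-\pi^2|j|/(2h)))$. Let $B$ be its mean over a real period. Then $B$ lies between two positive absolute constants. Since $\pi^2/2>4$,

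$$K(u)=B\big[1+O(e^{-4/h})\big]\qquad(u>0).\tag{17}$$

*The iterates.* For $0<y\le1/5$, inequality (15) gives $f(y+2y^2)\le1-y\le f(y)$. Hence $1-y=f(y')$ for some $y'\in[y,y+2y^2]$. Put $u=\rho^Ny'$ and $x=P^N(1-y)=f(u)$. For $u\ge1$,

$$x\le S(x)=K(u)u^{-\alpha}=O(1/u).$$

Once $u$ exceeds an absolute constant, we have $x\le1/2$, and (16) yields $x=K(u)u^{-\alpha}[1+O(1/u)]$. Substituting (17) and $u=\rho^Ny\,[1+O(y)]$ proves (6). □

*Proof of Lemma 3:* Write $O^*(t)$ for a number or symmetric matrix of norm at most $M^{O(1)}t$. The constant $C_1$ is taken sufficiently large compared with the finitely many exponents that occur.

For $b>0$, an unperturbed update (4) with gain $(1-p)/b$ acts by

$$bI+R\ \longmapsto\ pbI+(2p-1)R+\frac{1-p}{b}(Q-R^2).$$

For $p>0$, let $T_p$ denote the two steps with gains

$$\frac{1-p}{c}\qquad\text{and}\qquad\frac{p-1}{p^2c}.$$

These gains have opposite signs unless $p=1$. They carry $cI+R$ first to $pcI+R'$ and then to $cI+R''$, where

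$$\begin{aligned}
R'&=(2p-1)R+\frac{1-p}{c}(Q-R^2)+O(c^{-2}),\\
R''&=\Big(\frac2p-1\Big)R'+\frac{p-1}{p^2c}\big(Q-(R')^2\big)+O(c^{-2}).
\end{aligned}\tag{18}$$

We use $T_p$ in three ways.

*1) Scaling.* If $p\ge1$, $p=O^*(1)$, and $R=O^*(1)$, then (18) gives

$$R''=(5-2p-2/p)R+O^*(1/c).$$

Every $\sigma\le1$ equals $5-2p-2/p$ for some $p\in[1,(5+|\sigma|)/2]$. Every real $\sigma$ is the product of $-|\sigma|$ and one of $\pm1$. Hence, for any $\sigma=O^*(1)$, four steps carry $R$ to $\sigma R+O^*(1/c)$.

*2) Exposing the quadratic term.* Let $a=O^*(1)$, $R=O^*(1)$, and $p=\frac12+a/c$. Then $p\in[1/3,2/3]$, and

$$R'=\frac1c\Big(2aR+\frac12Q-\frac12R^2\Big)+O^*(c^{-2}).$$

Also $2/p-1=3+O^*(1/c)$ and $(p-1)/p^2=-2+O^*(1/c)$. Therefore

$$R''=\frac1c\Big(6aR-\frac32R^2-\frac12Q\Big)+O^*(c^{-2}).\tag{19}$$

*3) Amplification.* For $p=4$ and $\|R\|\le c$, the first line of (18) gives $\|R'\|\le10\|R\|+4/c$. Substitution in the second line gives

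$$R''=-\frac72R+\frac{27}{16c}Q+O\Big(\frac{\|R\|^2}{c}+\frac1{c^2}\Big).$$

Let $X_0$ be the output (19), and let $X_j$ be the stored matrix after $j$ applications of $T_4$. Put $g=7/2$ and $D_j=X_j-3Q/(8c)$. As long as $\|X_j\|\le c$,

$$D_{j+1}=-gD_j+O\big(\|X_j\|^2/c+c^{-2}\big).\tag{20}$$

Choose $L\ge1$ with $L=O^*(1)$ and $\|D_0\|\le L/c$. We claim that

$$\|X_j\|\le3Lg^j/c\qquad(0\le j\le J).$$

The claim holds for $j=0$. Suppose it holds for all indices below $j$. Since $g^J=c\ge3L$, equation (20) applies at those indices and gives

$$\big\|(-g)^{-j}D_j-D_0\big\|=O\Big(\sum_{i<j}g^{-i}\Big[\frac{L^2g^{2i}}{c^3}+\frac1{c^2}\Big]\Big)=O\Big(\frac{L^2}{c^2}\Big).\tag{21}$$

The implied constant is independent of $j$. For large $C_1$ the right side is at most $L/c$. Then $\|X_j\|\le2Lg^j/c+1/c\le3Lg^j/c$, which proves the claim.

Since $J$ is even, (21) gives $X_J=cD_0+O(L^2/c)$. By (19), parts 2) and 3) together use $2J+2$ steps to carry $R$ to

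$$6aR-\frac32R^2-\frac78Q+O^*(1/c).\tag{22}$$

*Assembly.* Scale by $\sigma_1$, apply (22), and scale by $\sigma_2$, where

$$\sigma_1=\sqrt{\frac{7a_2}{12a_0}},\qquad\sigma_2=-\frac{8a_0}{7},\qquad a=\frac{a_1}{6\sigma_1\sigma_2}.$$

By (7), these numbers are real and $O^*(1)$. After $2J+10$ steps, the stored matrix is $a_0Q+a_1R+a_2R^2+O^*(1/c)$.

Every value of $p$ used is at least $1/3$ and is $O^*(1)$, so every gain is $O^*(1/c)$. Every state has the form $bI+O^*(1)$ with $b\ge c/3$ and $b=O^*(c)$. For large $C_1$, it is therefore positive definite and has norm at most $c^2$. □
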